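# Local filters on rings approach maximal relevance without power laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter sends many inputs to the same output. The entropy of these degeneracies, the relevance, measures how informative the filter is, and variational arguments associate its maximum with power-law statistics. We study all filters with a fixed finite window, acting on the complete set of inputs on a ring of $n$ sites. No map of $n$ bits with output entropy $rn$ has relevance above $\min(r,1-r)\,n+O(\log n)$. We prove that binary filters with a window of length $O(\varepsilon^{-18})$ come within $\varepsilon n$ of every point on or below this limit, for all large $n$. In particular, they reach $(1/2-\varepsilon)n$ bits. We also determine which filters have extensive relevance. If the degeneracies obey an explicit commutation identity, as they do for every fixed single pattern, the relevance is $O(n^\beta)$ with $\beta<1$. Otherwise it grows linearly along a sequence of sizes with bounded gaps. No filter in this class has a cumulative degeneracy distribution that decays as a power law over an exponentially wide range. On larger alphabets, nearly maximal relevance even occurs with all degeneracies equal up to an exponentially small relative error.

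## I. INTRODUCTION

Filtering and compression replace an input by a coarser representation. The number of inputs sharing an output is its degeneracy. Marsili and coworkers proposed that the entropy of this number, the relevance, measures how informative a representation is [1–3]. Maximizing it at a fixed output entropy, or resolution, leads to power-law distributions. This has been offered as a general explanation of statistical criticality.

The maximization runs over all conceivable distributions, whether or not a simple mechanism can produce them. Baxter, da Costa, Dorogovtsev, and Mendes [4] therefore examined a concrete mechanism, a filter that marks the occurrences of a pattern in a binary ring. Their exact enumerations gave broad distributions that are not power laws. Among the patterns they compared at $n=36$, the most informative was $010$. Its degeneracies are indexed by integer partitions, so its relevance is only $O(\sqrt n)$. A sequel [5] treated networks, and also unions of two patterns of length two, whose degeneracies are trivial.

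This leaves a wide gap, because an unrestricted map of $n$ bits can have relevance about $n/2$. How informative can a local rule be? Which rules have relevance proportional to the size of the system? Must the best rules be critical?

We answer these questions for rings and complete input sets, to leading order in $n$. Our main result is that locality costs nothing at this order: binary filters with fixed windows approximate every pair of resolution and relevance available to arbitrary maps (Theorem 1). An algebraic criterion separates the filters with extensive relevance from the others, which fall short by a power of $n$ (Theorem 3). High relevance does not bring criticality with it (Theorems 2 and 4). We know of no earlier proof that any fixed filter has extensive relevance.

The difficulty is arithmetic. Degeneracies on a ring are traces of products of integer matrices. To approach the limit, these traces must nearly determine the sequence of factors and also nearly fill a range of integers. Such questions are hard for a prescribed matrix semigroup [6]. We build a semigroup for the purpose, by carrying out universal hashing [7] inside a trace.

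Section II defines the problem and states the main theorem. In Sec. III we turn traces into degeneracies, and in Sec. IV we construct the binary filters. Section V classifies local filters, Sec. VI excludes power laws, and Sec. VII discusses the results. The Appendices contain the longer derivations.

## II. LOCAL FILTERS AND THE LIMIT ON RELEVANCE

An input is a ring $x=(x_1,\dots,x_n)$ over an alphabet of $q\ge2$ letters. A *local filter* produces the output

$$y_i=f(x_i,\dots,x_{i+w}),\tag{1}$$

with indices taken modulo $n$. Neither $f$ nor the window length $w+1\ge2$ depends on $n$. The filter is *binary* if its inputs and outputs are bits. A binary filter thus marks the occurrences of a finite list of patterns. The ring filters of Ref. [4] have a list with one entry.

We use the complete input set, so $x$ is uniformly distributed. Let $d(y)$ be the number of inputs giving $y$, and let $\mathcal N_{\rm cum}(d)$ count the outputs of degeneracy at least $d$. The resolution $H[y]$ and the relevance $H[d]$ are the Shannon entropies of the random variables $y$ and $d(y)$. Throughout, $\log$ has base 2.

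Since $d$ is a function of $y$, we have $H[d]\le H[y]$. Next, $\mathbb E\log d=n\log q-H[y]$. Apply Gibbs' inequality to the law of $d$ and the law proportional to $1/d$ on $\{1,\dots,q^n\}$, which corresponds to Zipf's law. For every map, local or not, this gives

$$H[d]\le\min\bigl\{H[y],\ n\log q-H[y]+\log(1+n\ln q)\bigr\}.\tag{2}$$

This is the leading-order form of the tradeoff in Refs. [1–3]. For binary inputs it confines the limit points of $(H[y]/n,H[d]/n)$ to a triangle with apex $(1/2,1/2)$.

**Theorem 1.** *Let $0\le\rho\le\min(r,1-r)$ and $0<\varepsilon<1$. There is a binary local filter, with window length $O(\varepsilon^{-18})$, such that for all sufficiently large $n$*

$$\bigl|H[y]-rn\bigr|\le\varepsilon n,\qquad \bigl|H[d]-\rho n\bigr|\le\varepsilon n.\tag{3}$$

The supremum of the asymptotic relevance per site over binary local filters is therefore exactly half a bit.

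The number $D$ of distinct degeneracies behaves similarly. Every map of $n$ bits has $D(D+1)/2\le2^n$, while the filters near the apex have $D\ge2^{H[d]}\ge2^{(1/2-\varepsilon)n}$. For comparison, Ref. [4] estimates $D\sim e^{\pi\sqrt{2n/3}}$ for the pattern $010$.

## III. FROM TRACES TO DEGENERACIES

Write $\|\cdot\|$ for the largest absolute column sum of a matrix, $I$ for the identity, and $J$ for the matrix of ones. Given matrices indexed by letters, and a word $u=u_1\cdots u_m$, put

$$E_u=E_{u_1}\cdots E_{u_m},\qquad \tau(u)=\operatorname{tr}E_u .$$

Suppose there are at most $\Lambda$ letters and every matrix is integral with norm at most $\Lambda$. Both the number of words and the size of the trace then limit $H[\tau]$ to $m\log\Lambda+O(1)$. In Appendix A we show that the two limits can be approached together.

**Proposition.** *Let $K$ be a sufficiently large integer, $k=4K^5$, and $\Lambda=2^{K^3(K+8)}$. There are an alphabet $\mathcal U$ with $|\mathcal U|\le\Lambda$ and nonnegative integer $k\times k$ matrices of norm at most $\Lambda$, indexed by $\mathcal U$, such that for uniform $u\in\mathcal U^m$*

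$$H[\tau(u)]\ge(1-16/K)\,m\log\Lambda-O(1).\tag{4}$$

*The error term depends only on $K$.*

To make these traces count inputs, we use a device from probabilistic automata, due to Turakainen [8]: a matrix with zero row and column sums is added to a large multiple of $J$. Set

$$\tilde E_u=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes E_u .$$

For any letters or words $u_1,\dots,u_t$,

$$J\tilde E_u=\tilde E_uJ=0,\qquad \operatorname{tr}\bigl(\tilde E_{u_1}\cdots\tilde E_{u_t}\bigr)=2^t\,\tau(u_1\cdots u_t).\tag{5}$$

With large alphabets the construction is short, and it already separates relevance from the width of the distribution.

**Theorem 2.** *For each $\varepsilon>0$ there is a filter with window length two, on suitable finite input and output alphabets, such that $H[d]\ge(1/2-\varepsilon)\,n\log q$ for all large $n$, while the ratio of the largest to the smallest degeneracy is $1+O(2^{-n})$.*

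*Proof.* An input letter is a pair $(s,e)$, where the label $s$ takes $2k$ values and $e$ takes $2|\mathcal U|\Lambda$ values. An output letter is a pair $(u,\pm)$ with $u\in\mathcal U$. Given the labels $s_i,s_{i+1}$, let exactly $\Lambda\pm\tilde E_u(s_i,s_{i+1})$ values of $e_i$ produce $(u,\pm)$. These numbers are nonnegative and have the right sum.

Summing over the labels and using Eq. (5), we obtain

$$d=\operatorname{tr}\prod_{i=1}^n\bigl(\Lambda J\pm\tilde E_{u_i}\bigr)=(2k\Lambda)^n\pm2^n\tau(u_1\cdots u_n).\tag{6}$$

The second term is at most $k^{1-n}$ times the first. The letters $u_i$ are independent and uniform, and $d$ determines $\tau\ge0$. Hence $H[d]\ge H[\tau]$. Since $\log q\le2\log\Lambda+\log 4k$, Eq. (4) proves the claim for large $K$. ∎

## IV. BINARY FILTERS NEAR THE LIMIT

We now prove Theorem 1. A translation-invariant rule has no preferred division of the ring into blocks, so we let marker words in the input supply one, as is customary in symbolic dynamics [9].

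Some gaps between markers will be longer than the window. If a label could not be carried across such a gap, the trace $\tau$ would disappear from the degeneracy. We arrange that a long gap gives the same output as a chain of short gaps with equal labels.

### A. Markers and segments

Take a small $\eta>0$ and apply the Proposition with $K=\lceil16/\eta\rceil$. After multiplying $r$ and $\rho$ by $1-\eta$, we may assume that $\rho\le r$ and $r+\rho\le1-\eta$. Let $h$ be the least positive integer with

$$L:=2^h\ge10\,(k+h+\log\Lambda)/\eta.\tag{7}$$

Put $R=L^3$ and $\mu=2h+1$. Then $L=O(\eta^{-6})$ and $R=O(\eta^{-18})$. All constants in $O(\eta)$ below are absolute.

Choose $2k$ distinct words $m_s$ of length $h-1$. The *marker with label $s$* is the word $1^h0\,m_s\,0$, of length $\mu$. It ends in $0$ and contains $1^h$ only at its start, so two markers never overlap.

A *segment* runs from the start of one marker up to the start of the next. It consists of a marker followed by a *filler*, which can be any word containing no marker. Let $F_\ell\ge1$ count the fillers of a segment of length $\ell\ge\mu$.

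By Harris' correlation inequality [10], at least $2^t(1-1/L)^t\ge2^{t(1-2/L)}$ words of length $t$ avoid $1^h$. For $\ell\ge L$ and $\ell-\mu\le t\le\ell$, Eq. (7) therefore gives

$$\#\{\text{words of length }t\text{ avoiding }1^h\}\ge2^{(1-\eta/2)\ell}.\tag{8}$$

In particular this bounds $F_\ell$ from below. Equation (7) also gives $2^{\eta\ell/2}\ge4/\eta$.

### B. The filter

For $L\le\ell\le R$, put $j=\lfloor\rho\ell/\log\Lambda\rfloor$. A *message* is a triple $(u,p,\pm)$ with

$$u\in\mathcal U^{j},\qquad 1\le p\le\bigl\lfloor2^{r\ell}/|\mathcal U|^{j}\bigr\rfloor .$$

The index $p$ serves only to adjust the resolution. The number $M_\ell$ of messages lies between $2^{r\ell}$ and $2^{r\ell+1}$. Write

$$F_\ell=M_\ell B_\ell+c_\ell,\qquad 1\le c_\ell\le M_\ell,$$

and designate $c_\ell$ of the fillers as *spare*. By Eq. (8),

$$B_\ell\ge2^{(\rho+\eta/2)\ell-1}-1\ge\Lambda^{j},\qquad c_\ell\le\eta F_\ell.\tag{9}$$

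For $\mu\le\ell<L$, all fillers are spare and $c_\ell=F_\ell$.

Let $s$ be the label of a segment and $s'$ that of the next one. For each pair $(s,s')$, distribute the nonspare fillers among the messages so that $(u,p,\pm)$ receives $B_\ell\pm\tilde E_u(s,s')$ of them. These numbers sum to $M_\ell B_\ell$, and they are nonnegative by Eq. (9).

A *frame* is a word $1^h0\,v\,010$ of length $\ell$ in which $v$ avoids $1^h$. The frame whose $v$ contains no ones is the *flag*. Equation (8) leaves enough other frames to give each message its own. The filter overwrites each segment according to Table I. A ring without markers is sent to zeroes.

**Table I.** The filter. The $(s,s')$ entry of the last column counts the fillers that give the stated output.

| Segment | Condition | Output | Matrix |
|---|---|---|---|
| long | $\ell>R$ | zeroes | $F_\ell J$ |
| matched | $\ell\le R$, spare filler, $s=s'$ | zeroes | $c_\ell I$ |
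| flagged | $\ell\le R$, spare filler, $s\ne s'$ | the flag | $c_\ell(J-I)$ |
| active | $L\le\ell\le R$, nonspare filler | frame of $(u,p,\pm)$ | $B_\ell J\pm\tilde E_u$ |

Each output bit depends only on input bits within distance $R+\mu$. Up to a shift of the output, this is a binary filter of the form (1), with window length $O(\eta^{-18})$.

### C. Its degeneracies

The frames can be recovered from the output. They start exactly at the occurrences of $1^h$, and each ends one site after the last $1$ preceding the next start.

Between consecutive frames lies a stretch of zeroes of length $g=0$ or $g\ge\mu$. Its preimages are the chains of long and matched segments of total length $g$. Summing the products of their matrices gives a matrix

$$a_gI+b_gJ,\qquad a_g\ge1.\tag{10}$$

The inequality holds because every $g\ge\mu$ is a sum of integers in $[\mu,2\mu-1]$, so some chain consists entirely of matched segments. For $g=0$ the matrix is $I$.

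Consider an output with at least one active frame. Its degeneracy is the trace of the product of the matrices of its frames and stretches. Expand every factor $B_\ell J\pm\tilde E_u$. All other factors are combinations of $I$ and $J$, so by Eq. (5) only two terms survive. One takes $B_\ell J$ from every active frame. The other takes $\pm\tilde E_u$ from every active frame, and in that term flags act as $-c_\ell$ and stretches act as $a_g$. Thus

$$d=d_0\pm d_1\,\tau(\mathbf u),\qquad d_1\ne0.\tag{11}$$

Here $\mathbf u$ is the concatenation of the words $u$ in the messages. The numbers $d_0$ and $d_1$ depend only on the positions, lengths, and types of the frames.

### D. Resolution and relevance

A marker starts at a given site with probability $k/L^2$. A site fails to lie in an active segment in one of three ways.

(i) Its segment is shorter than $L$. This has probability at most $k/L\le\eta$.

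(ii) Its segment is longer than $R$, or there is no marker. Then no marker starts within $R/2$ sites on one of its two sides. Testing disjoint blocks of length $\mu$ bounds the probability by $2(1-k/L^2)^{\lfloor R/(2\mu)\rfloor}=O(\eta)$.

(iii) Its segment has length in $[L,R]$ and a spare filler. Given the markers, the fillers are uniform, so this has probability at most $\eta$ by Eq. (9).

Hence the active segments have expected total length $(1-O(\eta))n$. There are at most $n/L$ of them.

Let $S$ record the endpoints of the active segments and all input bits outside their fillers. The endpoints cost $O(nh/L)$ bits. The expected number of recorded input bits is at most $O(\eta n)+\mu n/L$. Therefore

$$H[S]=O(\eta n).\tag{12}$$

Given $S$, the active fillers are independent and uniform among the nonspare fillers. Each pair $(u,p)$ has $2B_\ell$ fillers, so these pairs are also independent and uniform.

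Given $S$, the output is equivalent to the list of messages, and each message has entropy between $r\ell-1$ and $r\ell+1$. With Eq. (12), this gives

$$H[y]=(r+O(\eta))\,n .$$

Next, $S$ determines $d_0$, $d_1$, and the length $m$ of $\mathbf u$, and $\mathbf u$ is conditionally uniform. Equations (4) and (11) give

$$(1-\eta)\,\mathbb E[m]\log\Lambda-O(1)\le H[d\,|\,S]\le\mathbb E[m]\log\Lambda+1 .$$

Inputs with no active segment cause no exception, since for them $m=0$ and $S$ determines $d$. Rounding $j$ loses at most $\log\Lambda$ per segment, so $\mathbb E[m]\log\Lambda=(\rho+O(\eta))n$. Using Eq. (12) again,

$$H[d]=(\rho+O(\eta))\,n$$

for all large $n$. Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves Theorem 1. ∎

## V. WHICH FILTERS HAVE EXTENSIVE RELEVANCE

The solution in Ref. [4] rests on the fact that the degeneracy ignores the order of the gaps between patterns. A weak form of this property is the only obstacle to extensive relevance.

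For an input word $a$, let $\delta(a)$ be the degeneracy of the output obtained by closing $a$ into a ring. We call a filter *order-blind* if there are an input word $\omega$ and an integer $\nu\ge1$ such that

$$\delta(a^\nu b^\nu c)=\delta(b^\nu a^\nu c)\tag{13}$$

for all input words $a,b,c$ beginning with $\omega$.

**Theorem 3.** *Fix a local filter on any finite alphabets.*

*(i) If it is order-blind, then $H[d]=O(n^\beta)$ for some $\beta<1$.*

*(ii) Otherwise there are $\kappa>0$ and $T$ such that any $T$ consecutive large integers include an $n$ with $H[d]\ge\kappa n$.*

Some restriction on $n$ is needed in (ii). If we replace each letter matrix $E_u$ by $E_u\oplus(-E_u)$ in Eq. (6), the relevance is extensive for even $n$ and zero for odd $n$.

To prove the theorem we attach a group to the filter. For each output letter $o$, let $A_o$ be the $0$–$1$ matrix indexed by input words of length $w$ that has a one in row $x_0\cdots x_{w-1}$ and column $x_1\cdots x_w$ exactly when $f(x_0,\dots,x_w)=o$. Counting walks gives

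$$d(y)=\operatorname{tr}(A_{y_1}\cdots A_{y_n}),\qquad \Bigl(\sum_oA_o\Bigr)^w=J.\tag{14}$$

For an input word $a$ longer than $w$, let $A[a]\ne0$ be the product of these matrices along its $|a|-w$ windows. Call $\omega$ *minimal* if $A[\omega]$ has the least possible rank. Such words resemble the magic words of symbolic dynamics [9]. Any word containing a minimal word is minimal.

Fix a minimal $\omega$. Let $\omega'$ be its first $w$ letters, and let $V$ be the complex column space of $A[\omega]$. If $a$ begins with $\omega$, the image of $A[a\omega']$ lies in $V$. Moreover, $A[a\omega']A[\omega]=A[a\omega]$ has rank $\dim V$. So the restriction $g(a)$ of $A[a\omega']$ to $V$ is invertible, and

$$g(ab)=g(a)g(b),\qquad\delta(a)=\operatorname{tr}g(a).\tag{15}$$

The maps $g(a)$ form a semigroup $\Gamma$. Its Zariski closure $G$ in $GL(V)$ is a group, whose identity component we denote by $G^0$. In Appendix B we prove three implications, which together give Theorem 3.

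(a) If $G^0$ is solvable, the filter is order-blind.

(b) If the filter is order-blind, then $H[d]=O(n^\beta)$ for some $\beta<1$.

(c) If $G^0$ is not solvable, the conclusion of (ii) holds.

For a single pattern, $A_1$ has rank one. Then $\dim V=1$, and Eq. (13) holds with $\nu=1$. Every filter marking one fixed pattern on a ring therefore has vanishing relevance per site.

The second alternative occurs for very simple rules. On the alphabet $\{0,1,2\}$, mark the pairs $00$, $11$, $22$, and $01$. Then

$$A_1=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad A_0=\begin{pmatrix}0&0&1\\1&0&1\\1&1&0\end{pmatrix}.$$

Both matrices are invertible, so $\omega=00$ is minimal. Since $g(00)=A_1^2$, $g(000)=A_1^3$, and $g(001)=A_1^2A_0$, both lie in $G$. The unipotent matrices $A_1$ and $A_0A_1A_0^{-1}$ lie in $G^0$. If $G^0$ were solvable, their product would be unipotent and have trace 3. Its trace is 4, so (ii) applies.

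## VI. ABSENCE OF POWER LAWS

Degeneracies can be exponentially large in $n$, so it is natural to ask for a power law over an exponentially wide range. The deviation from such a law seen in Ref. [4] holds for every local filter. This follows from a theorem of Feng and Lau [11] by a standard large-deviation argument.

**Theorem 4.** *For any local filter, there is no interval $0\le z_1<z<z_2$ on which $n^{-1}\log\mathcal N_{\rm cum}(2^{zn})$ converges to an affine function of $z$ with negative slope, even along a subsequence of $n$.*

*Proof.* Feng and Lau show that, for nonnegative matrices $A_o$ with irreducible sum,

$$P(s)=\lim_{n\to\infty}\frac1n\log\sum_{|y|=n}|A_y|^s$$

exists and is differentiable for $s>0$. Here $|A_y|$ is the sum of the entries of $A_{y_1}\cdots A_{y_n}$. By Eq. (14) their hypothesis holds, and

$$d(y)\le|A_y|=\operatorname{tr}(A_yJ)=\sum_{|v|=w}d(yv).$$

Hence $P(s)$ is also the growth rate of $\sum_yd(y)^s$. It is convex, with $0\le P'\le\log q$.

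Put $\Sigma(z)=\inf_{s>0}[P(s)-sz]$. Markov's inequality bounds the upper limit of $n^{-1}\log\mathcal N_{\rm cum}(2^{zn})$ by $\Sigma(z)$. Now give the outputs weights proportional to $d^s$. Differentiability and the Chernoff bound make $n^{-1}\log d$ concentrate at $P'(s)$. So at least $2^{n[P(s)-sP'(s)-o(1)]}$ outputs have $\log d=(P'(s)+o(1))n$.

These two bounds determine the limit in three ranges. For $z<P'(0+)$ it is the constant $P(0+)$. For $z>P'(\infty)$ it is $-\infty$. In between it is $\Sigma(z)$. If $\Sigma$ had constant slope $-s$ on an open interval there, every $z$ in that interval would equal $P'(s)$, which is impossible. Any interval has a subinterval inside one of the three ranges. ∎

## VII. DISCUSSION AND CONCLUSIONS

To leading order in $n$, local rules approximate the whole range of resolution and relevance allowed to arbitrary maps. Fixed single patterns fall far short, for the same reason that makes them solvable: each occurrence cuts the ring, and the degeneracy forgets the order of the pieces. Extensive relevance appears precisely when no weak version of this property, Eq. (13), holds.

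Our results do not contradict the variational description of exact maximizers in Refs. [1–3]. They show that it is unstable, even within local mechanisms. After giving up an arbitrarily small fraction of the maximal relevance, one can have a distribution that is essentially flat. On complete input sets, relevance counts arithmetically distinct degeneracies, however close they are in ratio. A large value is therefore not by itself evidence of a broad distribution.

We have not treated small random samples of inputs, and we have not optimized the window length. We do not know whether one fixed binary filter attains half a bit per site exactly. Theorem 3 relies on transfer matrices of bounded size, so it leaves open whether the two-dimensional and network filters of Refs. [4,5] have extensive relevance.

## APPENDIX A: TRACES OF NEARLY FULL ENTROPY

Here we prove the Proposition. We use the following standard hashing bound. Let $X$ be a random element of a finite set, and let $\phi$ be an independent random function on that set. Suppose that for each $x$ the expected number of $x'$ with $\phi(x')=\phi(x)$ is at most $C$. Jensen's inequality gives $H[X\,|\,\phi,\phi(X)]\le\log C$, so

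$$H[\phi(X)\,|\,\phi]\ge H[X]-\log C.\tag{A1}$$

### 1. Traces that are spread out

**Lemma 1.** *For every large integer $B$ there is a set $\mathcal F$ of at most $B^2$ nonnegative integer $2\times2$ matrices, of norm at most $2B$, with the following property. For all large $m$, the trace $\xi$ of a product of $m$ independent uniform elements of $\mathcal F$ takes no value with probability above $(5/B)^m$.*

*Proof.* The nonnegative matrices in $SL_2(\mathbb Z)$ form a free monoid on $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and its transpose. Right multiplication by a generator changes the column sums $(p,p')$ to $(p,p+p')$ or $(p+p',p')$. By Euclid's algorithm, column sums identify this monoid with the coprime pairs of positive integers.

Let $\mathcal F$ correspond to the coprime pairs in $(B,2B]^2$. Then $|\mathcal F|=(6/\pi^2+o(1))B^2\ge B^2/2$. No element of $\mathcal F$ is a prefix of another, since one more generator pushes a column sum above $2B$. Hence all $|\mathcal F|^m$ products are distinct. Their traces $t$ satisfy $3\le t\le2(2B)^m$.

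We now use the divisor bound, as is usual in counting matrices by trace [6,12]. A nonnegative matrix of determinant one and trace $t\ge3$ has at most $t-1$ possible diagonals $(a,t-a)$. Its off-diagonal entries have product $a(t-a)-1\ge1$. So there are at most $t^{1+o(1)}$ such matrices. Each value of $\xi$ therefore has probability at most $(2B)^{m(1+o(1))}(B^2/2)^{-m}\le(5/B)^m$. ∎

### 2. Traces that tell words apart

Let

$$C_0=\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad C_1=\begin{pmatrix}1&3\\3&10\end{pmatrix}.$$

They are invertible, and the larger row of a product identifies its first factor. Thus distinct words have distinct products.

A *seed* $z=(z_1,\dots,z_m)$ is a list of independent uniformly random functions $\{0,1\}\to\{0,1\}$. For $b\in\{0,1\}^m$, put

$$t(z,b)=\operatorname{tr}\bigl(C_{z_1(b_1)}\cdots C_{z_m(b_m)}\bigr).$$

**Lemma 2.** *If $b$ and $b'$ differ in at least $3j$ places, then $\Pr[t(z,b)=t(z,b')]\le2(3/4)^j$.*

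*Proof.* Assume $j\ge1$. Let $M\ne0$ be a real $2\times2$ matrix, indexed by $\{0,1\}$, and let $M_{\alpha\beta}$ be an entry of largest modulus. Every row and column of $C_\alpha$ is a positive multiple of $e_\alpha+\lambda e_{1-\alpha}$ for some $0<\lambda\le1/3$. Since $1/3+1/3+1/9<1$, all entries of $C_\alpha MC_\beta$ have the strict sign of $M_{\alpha\beta}$.

Let $X_1,\dots,X_{2j}$ be independent and uniform in $\{C_0,C_1\}$, and let the $Y_i$ be fixed invertible nonnegative matrices. We claim that

$$\Pr\bigl[\operatorname{tr}(X_1Y_1X_2\cdots Y_{2j-1}X_{2j}M)=0\bigr]\le(3/4)^j.\tag{A2}$$

Reveal $X_1$ and $X_{2j}$, and put $M'=X_{2j}MX_1$. With probability at least $1/4$, all entries of $M'$ have one strict sign. The trace is then nonzero, because the rest of the product is nonnegative and nonzero. Otherwise, if $j>1$, apply induction with the nonzero matrix $Y_{2j-1}M'Y_1$. This proves Eq. (A2).

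Now condition on $z_i$ wherever $b_i=b_i'$. The products for $b$ and $b'$ become independent and identically distributed. Write such a product as $WZ$, where $W$ ends with the $2j$-th random factor. Let $Z'$ be an independent copy of $Z$. By Cauchy–Schwarz, the probability of equal traces is

$$\sum_t\bigl(\mathbb E_W\Pr[\operatorname{tr}WZ=t\mid W]\bigr)^2\le\Pr[\operatorname{tr}W(Z-Z')=0].$$

As $Z$ has at least $j$ random factors, $\Pr[Z=Z']\le2^{-j}$. For fixed $Z\ne Z'$, apply Eq. (A2), absorbing any initial fixed factor of $W$ into $M$. The two contributions sum to at most $2(3/4)^j$. ∎

### 3. Assembling the matrices

The traces of Lemma 2 are much larger than the information they hold, and the seeds enlarge the alphabet. Both costs become negligible when they are shared among many data words. Reusing a hash seed in this way is a familiar idea [13]. Throughout, $m$ is large. Smaller $m$ are covered by the error term of Eq. (4).

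*(i) One data word.* Take $K$ independent seeds $z^1,\dots,z^K$ and set $\theta=(3/4)^{K/3}\le4/K$. By Lemma 2, two words at Hamming distance $\ell$ have the same $K$ traces with probability at most $3^K\theta^\ell$. Equation (A1) applies with $C=3^K(1+\theta)^m$. For uniform $b$, it gives

$$H\bigl[t(z^1,b),\dots,t(z^K,b)\mid\text{seeds}\bigr]\ge(1-8/K)\,m-O(1).\tag{A3}$$

*(ii) Packing $K$ data words into one integer.* Take independent uniform words $b^1,\dots,b^K$. Take also $K^2$ independent traces $\xi_{ij}$ from Lemma 1, with $B=5\cdot2^K$, and count their factors among the seeds. Put

$$\sigma=\sum_{i,j=1}^K\xi_{ij}\,t(z^i,b^j).$$

Given $z^1,\dots,z^K$, the array $\bigl(t(z^i,b^j)\bigr)$ has at most $2^{Km}$ values. Two distinct arrays give the same $\sigma$ with probability at most $2^{-Km}$: fix all the $\xi_{ij}$ except one at a place where the arrays differ, and use Lemma 1. Equation (A1) with $C=2$, together with Eq. (A3), gives

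$$H[\sigma\mid\text{seeds}]\ge K(1-8/K)\,m-O(1).\tag{A4}$$

Traces multiply under tensor products and add under direct sums. So $\sigma$ is the trace of a product of $m$ matrices, each determined by the seeds and data at one position. They have dimension $4K^2$ and norm at most $13\cdot2B=130\cdot2^K$. In particular, $0\le\sigma<Q^m$ for large $m$, where $Q=2^{K+8}$.

*(iii) Sharing the seeds.* Form $K^3$ such numbers $\sigma_p$, with the same seeds and independent data, and put

$$\tau=\sum_{p=0}^{K^3-1}Q^{pm}\sigma_p.$$

This is again a trace: multiply the matrices of $\sigma_p$ by $Q^p$ and take the direct sum. The dimension is $4K^5$, and the norm is at most $Q^{K^3}=\Lambda$.

A letter of $\mathcal U$ lists everything attached to one position, namely $K$ functions on $\{0,1\}$, $K^2$ elements of $\mathcal F$, and $K^4$ data bits. Therefore

$$\log|\mathcal U|\le2K+2K^2(K+3)+K^4\le\log\Lambda .$$

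The $\sigma_p$ are the digits of $\tau$ in base $Q^m$, and they are independent given the seeds. By Eq. (A4),

$$H[\tau]\ge K^4(1-8/K)\,m-O(1)\ge(1-16/K)\,m\log\Lambda-O(1).$$

This proves the Proposition. ∎

## APPENDIX B: DERIVATION OF THEOREM 3

We use standard facts on linear algebraic groups [14] and two further results.

- *Tits' alternative* [15]. A subgroup of $GL(V)$ in characteristic zero either has a solvable subgroup of finite index or contains a free group of rank two.
- *Kesten's theorem* [16]. If the support of a symmetric probability measure on a discrete group generates a nonamenable group, convolution with that measure has norm less than one on $\ell^2$. A group containing a free group of rank two is nonamenable.

Define

$$U=\{u\in G:\ \operatorname{tr}(\gamma u)=\operatorname{tr}\gamma\ \text{ for all }\gamma\in G\}.$$

This is a closed normal subgroup of $G$. Every power of an element of $U$ has trace $\dim V$, so $U$ is unipotent and hence solvable. Since $\Gamma$ is dense, for $g,g'\in G$ we have

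$$gU=g'U\iff\operatorname{tr}(\gamma g)=\operatorname{tr}(\gamma g')\ \text{ for all }\gamma\in\Gamma.\tag{B1}$$

### 1. Implication (a)

Let $G^0$ be solvable. Its commutator subgroup is unipotent and normal in $G$. It therefore acts trivially on every composition factor of the $G$-module $V$, and so lies in $U$. With $\nu=[G:G^0]$, all $\nu$-th powers lie in $G^0$ and commute modulo $U$. Equations (15) and (B1) give Eq. (13).

### 2. Implication (b)

Equation (13) remains true when $\omega$ is extended on the right, so we may take $\omega$ minimal. By density, the identity extends from $\Gamma$ to $G$. Thus $\nu$-th powers commute modulo $U$. The $\nu$-th powers of elements of $G^0$ are dense in $G^0$, so $\mathcal A=G^0U/U$ is an abelian normal subgroup of finite index in $G/U$.

Divide the input into consecutive blocks of length $l=|\omega|$ and a remainder. Cut in front of every block equal to $\omega$. This gives

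$$x=p\,a_1\cdots a_t\,p',$$

where $p$ precedes the first cut and $p'$ follows the last. If there is no cut, put $p=x$ and leave the rest empty. The words $p$ and $p'$ have bounded expected length, hence bounded entropy. If there is a cut, rotating the ring gives

$$\delta(x)=\operatorname{tr}\bigl[g(a_1)\cdots g(a_t)\,g(p'p)\bigr].$$

Choose representatives for the cosets of $\mathcal A$. Let $\pi_i$ represent the coset of $g(a_1)\cdots g(a_i)$, with $\pi_0=1$. In $G/U$,

$$g(a_1)\cdots g(a_t)=\Bigl[\prod_{i=1}^t\pi_{i-1}\,g(a_i)\,\pi_i^{-1}\Bigr]\pi_t .$$

The factors in the bracket lie in $\mathcal A$, so their order does not matter. Hence $\delta(x)$ is determined by $p$, $p'$, $\pi_t$, and the counts

$$N_{\pi,a}=\#\{i:\pi_{i-1}=\pi,\ a_i=a\}.$$

A nonnegative integer variable of mean $\lambda$ has entropy at most $\log(1+\lambda)+\lambda\log(1+1/\lambda)$. For any $0<\beta<1$, this is at most $C_\beta\lambda^\beta$. Here $\mathbb EN_{\pi,a}\le nq^{-|a|}$, and there are $(q^l-1)^j$ possible pieces $a$ with $j+1$ blocks. Consequently,

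$$H[d]\le O(1)+O(n^\beta)\sum_{j\ge0}(q^l-1)^j\,q^{-\beta lj}.$$

The series converges when $\beta<1$ is close enough to one.

### 3. Implication (c)

In this subsection the words $a$, $b$, $c$, with or without indices, begin with $\omega$.

*A free subgroup.* Let $\Delta_\ell$ be the group generated by all $g(a)^{-1}g(b)$ with $|a|=|b|=\ell$. We have

$$g(a)^{-1}g(b)=g(ca)^{-1}g(cb),\qquad g(c)^{-1}g(a)^{-1}g(b)g(c)=g(ac)^{-1}g(bc).$$

By the first identity, any two of the groups $\Delta_\ell$ lie in a third, so their union $\Delta$ is a group. By the second, conjugation by an element of $\Gamma$ maps the closure $\bar\Delta$ into itself. The image has the same dimension and number of components, so it equals $\bar\Delta$. Thus $\bar\Delta$ is normal in $G$.

Since $g(ab)^{-1}g(ba)\in\Delta$, the quotient $G/\bar\Delta$ is abelian. So $\bar\Delta$ contains $[G^0,G^0]$, which is connected and not solvable. Hence $\Delta$ has no solvable subgroup of finite index. By Tits' alternative, some $\Delta_\ell$ contains a free group of rank two. This free group has no nontrivial solvable normal subgroup, so it embeds in $G/U$.

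*Entropy of the product.* Let $\psi$ be the law of $g(a)U$ for uniform $a$ of length $\ell$, and let $\check\psi$ be the law of its inverse. The symmetric measure $\check\psi*\psi$ has support generating the image of $\Delta_\ell$. By Kesten's theorem, convolution with $\psi$ has norm $\theta<1$ on $\ell^2$. Translations have norm one. Therefore a product of $t$ independent samples from $\psi$, interleaved with any fixed elements, takes no value with probability above $\theta^t$.

Let $b$ be uniform among words of length $m$ beginning with $\omega$. After this prefix, divide $b$ into blocks of length $\ell+|\omega|$ and a remainder. Call a block *good* if it has the form $a\omega$. This has probability $q^{-2|\omega|}$.

Condition on which blocks are good and on all letters outside their parts $a$. If there are $t$ good blocks, then

$$g(b)=\gamma_0\,g(a_1)\,\gamma_1\cdots g(a_t)\,\gamma_t,$$

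with fixed $\gamma_i\in\Gamma$ and independent uniform $a_i$. The conditional entropy of $g(b)U$ is at least $t\log(1/\theta)$. Averaging, there is $\kappa_1>0$ such that for large $m$

$$H[g(b)U]\ge\kappa_1m.\tag{B2}$$

*Entropy of the trace.* Choose words $c_1,\dots,c_N$ such that the maps $g(c_i)$ span the linear span of $\Gamma$. By Eq. (B1), the numbers $\delta(c_ib)=\operatorname{tr}[g(c_i)g(b)]$ together determine $g(b)U$. By Eq. (B2), one of them has entropy at least $\kappa_1m/N$.

For this $i$, take $n=m+|c_i|$. A uniform input begins with $c_i\omega$ with probability $q^{-|c_i|-|\omega|}$, and conditionally it has the law of $c_ib$. Conditioning does not increase entropy, so

$$H[d]\ge q^{-|c_i|-|\omega|}\,\kappa_1m/N .$$

Such an $i$ exists for every large $m$. This proves (c) with $T=\max_i|c_i|$, and completes the proof of Theorem 3. ∎
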